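# The Optimal Order of Convergence of Policy Newton Methods in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies whose logits lie in a Reproducing Kernel Hilbert Space (RKHS) can be trained with second-order methods, and the usual motive is quadratic convergence. However, the Hessian of the return is compact, so the classical analysis fails in infinite dimension. We determine the true rate. For a Matérn kernel of smoothness $\nu$ on $d$-dimensional features that cover the unit cube, the optimal order of convergence is
$$1+\frac{2\nu}{2\nu+d},$$
which is always less than two. A Newton step restricted to a fixed RKHS ball attains this order near every nondegenerate optimum. No randomized method guarantees a larger order, even if it knows the dynamics and receives exact Hessian operators. With derivatives up to order $p$, the optimal order is $1+(p-1)\frac{2\nu}{2\nu+d}$. Every first-order method, including natural policy gradient, can need exponentially more iterations than the Newton method. Without coverage, the optimal error after $k$ steps is $k^{-\Theta(k)}$ for every $p\ge2$. With $N$ sampled trajectories per step, the Newton method reaches the nonparametric regression rate in $O(\log\log N)$ steps.

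## 1 Introduction

An RKHS gives reinforcement learning a nonparametric policy class whose updates can be computed from kernel evaluations [2, 3]. Zhang, Tang, Wang and Ding [1] brought second-order optimization to this class. They derived the Hessian operator of the return and adapted the cubic-regularized Newton step [4, 5] to it.

The attraction of such methods is their speed near an optimum. Quadratic convergence is known for policy iteration under regularity conditions [6], for regularized tabular problems [7, 8], and for viscous Hamilton–Jacobi equations [9]. It is natural to expect the same in an RKHS, and Theorem 4.6 of [1] derives it from a uniform bound on the inverse of the regularized Hessian.

That bound cannot hold along a convergent sequence in infinite dimension, because the Hessian is compact (Section 2.3). The nearby guarantees that avoid such a bound give linear rates, for convex losses [10, 11]. It has therefore been unclear how fast second-order policy optimization can be in an RKHS, and whether the Hessian offers more than the Fisher operator does.

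This paper answers both questions. Put $\theta=2\nu/(2\nu+d)$. The contributions are the following.

- **The optimal order.** A norm-constrained Newton method converges with order $1+\theta$ (Theorem 4.1), and no second-order method guarantees a larger one (Theorem 5.1). For the Laplace kernel the order is $1+1/(d+1)$. Both bounds extend to derivatives of every order.
- **A separation from first-order methods.** On some problems the Newton method needs $O(\log\log(1/\varepsilon))$ steps, while every method using gradients and Fisher operators needs $(\log(1/\varepsilon))^{1/2-o(1)}$.
- **The optimal rate without coverage.** For any bounded kernel, a damped Newton method has error $k^{-\Omega(k)}$ (Theorem 4.4). Higher derivatives cannot improve this form of the rate.
- **Sampled and global guarantees.** The order $1+\theta$ persists down to the statistical error (Theorem 4.2). With entropy regularization and realizability, it is attained from the uniform policy (Corollary 4.3).

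## 2 Preliminaries

### 2.1 Softmax policies in RKHS

Consider an episodic Markov decision process (MDP) with horizon $T$, a measurable state space, a finite action set $\mathcal A$, and rewards $|r|\le1$. The state records the time step, so a discount factor can be absorbed into $r$. The return of a trajectory $\tau$ is $\Psi(\tau)=\sum_t r(s_t,a_t)$.

The policy sees a feature $\varphi(s)\in\mathcal X$, which may be the state itself. Let $\mathcal H$ be a separable RKHS of measurable functions on $\mathcal X\times\mathcal A$, with norm $\|\cdot\|$ and kernel $K\le1$. Write $h(s,a)$ for $h(\varphi(s),a)$, and set
$$\pi_h(a\mid s)\propto \exp h(s,a),\qquad \ell_h(\tau)=\sum_t\log\pi_h(a_t\mid s_t).$$
We maximize
$$J(h)=\mathbb E_h[\Psi(\tau)-\eta\,\ell_h(\tau)],\qquad \eta\in[0,1].$$
The unregularized case $\eta=0$ is the one studied in [1]. With $W_j=\Psi-\eta\ell_h-j\eta$, the Fréchet derivatives are
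$$
\begin{aligned}
\nabla J(h)[f]&=\mathbb E_h\big[W_1\nabla\ell_h[f]\big],\\
\nabla^2J(h)[f,f']&=\mathbb E_h\big[W_2\nabla\ell_h[f]\,\nabla\ell_h[f']+W_1\nabla^2\ell_h[f,f']\big].
\end{aligned}\tag{1}
$$
Here $\nabla\ell_h[f]=\sum_t(f(s_t,a_t)-\mathbb E_t f)$ and $\nabla^2\ell_h[f,f']=-\sum_t\mathrm{Cov}_t(f,f')$. The subscript $t$ denotes moments of $f(s_t,a)$ under $a\sim\pi_h(\cdot\mid s_t)$.

### 2.2 Curvature and coverage

We use the oscillation seminorm and the Fisher seminorm,
$$|f|_\infty=\sup_{s}\max_{a,b}|f(s,a)-f(s,b)|,\qquad |f|_h^2=\mathbb E_h\sum_t\mathrm{Var}_t f .$$
They satisfy $|f|_h\le\sqrt T|f|_\infty$ and $|f|_\infty\le2\|f\|$. Write $|\cdot|_*$ for $|\cdot|_{h^*}$.

**Assumption 2.1 (Nondegenerate optimum).** There is $h^*$ with $\|h^*\|\le B$ and $\nabla J(h^*)=0$, and there is $\mu>0$ such that $-\nabla^2J(h^*)[f,f]\ge\mu|f|_*^2$ for all $f\in\mathcal H$.

By Lemma 3.1 below, the Hessian is always bounded by a multiple of the Fisher form. This assumption is thus the strongest form of nondegeneracy that can hold.

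**Assumption 2.2 (Interpolation).** For some $\theta\in(0,1]$ and $C_0$, every $f\in\mathcal H$ satisfies $|f|_\infty\le C_0|f|_*^{\theta}\|f\|^{1-\theta}$.

Conditions of this type are standard in kernel regression [12]. Our main example is the following.

**Definition 2.1 (Matérn setting).** Here $\mathcal X=[0,1]^d$ and $K((x,a),(x',a'))=K_\nu(x,x')\mathbf 1\{a=a'\}$, where the RKHS of $K_\nu$ is norm-equivalent to the Sobolev space $H^m([0,1]^d)$ with $m=\nu+d/2$ and $\nu>0$. The Matérn-$\nu$ kernel has this property [13]. The MDP has *coverage* if, under the uniform policy, $\sum_t\mathrm{Law}(\varphi(s_t))$ dominates a positive multiple of Lebesgue measure.

Coverage implies Assumption 2.2 with $\theta=2\nu/(2\nu+d)$. Indeed, $\pi_{h^*}\ge \exp(-2B)/|\mathcal A|$, so each difference $g=f(\cdot,a)-f(\cdot,b)$ satisfies $\|g\|_{L^2}\le C|f|_*$. Agmon's inequality $\|g\|_{L^\infty}\le C\|g\|_{L^2}^{1-d/(2m)}\|g\|_{H^m}^{d/(2m)}$ then gives the claim.

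Throughout, $C$ and $c$ denote positive constants that depend only on the fixed problem parameters. They never depend on the iteration count, batch size or target accuracy.

### 2.3 Policy Newton in RKHS

Written for maximization, the step of [1] is
$$\Delta h_k\in\operatorname*{argmax}_{f\in\mathcal H}\Big\{\nabla J(h_k)[f]+\tfrac12\nabla^2J(h_k)[f,f]-\tfrac\beta6\|f\|^3\Big\},\tag{2}$$
where $\beta$ is at least the Lipschitz constant of the Hessian.

By (1), the Hessian is an average of finite-rank operators with bounded Hilbert–Schmidt norm, so it is compact. If $\dim\mathcal H=\infty$, any inverse of $-\nabla^2J(h_k)+\frac\beta2\|\Delta h_k\|I$ therefore has norm at least $2/(\beta\|\Delta h_k\|)$. This is unbounded whenever the iterates converge. The step (2) can in fact be slow.

**Proposition 2.1 (Fixed cubic regularization (D)).** In the Matérn setting, fix $R>0$ and a sufficiently large $\beta$. For every large $k$ there is an MDP with coverage and $\|h^*\|\le R$ on which $k$ steps of (2) from $h_0=0$ leave $J(h^*)-J(h_k)\ge c/k^2$. These MDPs satisfy Assumptions 2.1 and 2.2 with constants independent of $k$.

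The closest earlier upper bounds concern convex problems. Marteau-Ferey, Bach and Rudi [10] reach statistical accuracy in kernel logistic regression with $O(\log N)$ Newton steps. Doikov [11] proves a linear rate for quasi-self-concordant functions without strong convexity. On the other side, Arjevani, Shamir and Shiff [14] prove a $\log\log(1/\varepsilon)$ lower bound for smooth strongly convex functions, a class on which order two is attainable.

## 3 The norm-constrained Policy Newton in RKHS

The starting point is that every derivative of $J$ beyond the first can be bounded with two of its arguments measured in the Fisher seminorm. This is a version, for the nonconcave return, of Bach's generalized self-concordance [15].

**Lemma 3.1 (Derivative bounds (A)).** For each $i\ge2$ there is $M_i$, polynomial in $T$, $B$ and $\log|\mathcal A|$, such that $|h-h^*|_\infty\le1/T$ implies
$$|\nabla^iJ(h)[f_1,\dots,f_{i-2},v,w]|\le M_i\,|f_1|_\infty\cdots|f_{i-2}|_\infty\,|v|_*|w|_* .$$

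Let $M=\max(M_2,M_3)$ and $R_0=\min(1/T,\mu/(2M))$. Under Assumption 2.1, integration along a segment shows that, for $|h-h^*|_\infty\le R_0$,
$$\tfrac\mu2|f|_*^2\le-\nabla^2J(h)[f,f]\le M|f|_*^2,\tag{3}$$
$$\tfrac\mu4|h-h^*|_*^2\le J(h^*)-J(h)\le\tfrac M2|h-h^*|_*^2 .\tag{4}$$

A step that is long in the RKHS norm is therefore harmless when its oscillation is small. By Assumption 2.2, it is enough to keep the iterates bounded. We use the update
$$h_{k+1}\in\operatorname*{argmax}_{\|h\|\le B}\Big\{\nabla J(h_k)[h-h_k]+\tfrac12\nabla^2J(h_k)[h-h_k,h-h_k]\Big\}.\tag{5}$$
In inverse problems, such a constraint is called Ivanov regularization [16]. The update needs no knowledge of $\mu$, $\theta$ or $C_0$.

> **Algorithm 1: Norm-constrained Policy Newton**
>
> **Input:** radius $B$, initial function $h_0$, batch size $N$.
>
> For $k=0,1,\dots$:
> 1. Draw $N$ new trajectories from $\pi_{h_k}$.
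> 2. Replace the expectations in (1) by their sample averages.
> 3. Solve (5) with these estimates.

The estimated objective depends on $h$ only through its values at the visited states, paired with all actions. Orthogonal projection onto the corresponding kernel sections preserves these values and does not increase the norm. Step 3 is thus a trust-region subproblem in at most $NT|\mathcal A|$ variables. It can be solved globally even when the estimated Hessian is indefinite [17].

For $p\ge3$, the *order-$p$ version* of (5) maximizes the degree-$p$ Taylor polynomial of $J$ at $h_k$ over $\{\|h\|\le B,\ |h-h_k|_\infty\le R_1\}$. Here $R_1\in(0,R_0]$ is chosen so that $\sum_{i=3}^pM_iR_1^{i-2}\le\mu/4$.

## 4 The convergence rate of Policy Newton in RKHS

### 4.1 The order of convergence

Define
$$q_p=1+(p-1)\theta .$$

**Theorem 4.1 (Order of convergence (B.1)).** Let Assumptions 2.1 and 2.2 hold, and let $p\ge2$. There is $\varepsilon_0>0$ such that, if $\|h_0\|\le B$ and $|h_0-h^*|_*\le\varepsilon_0$, the order-$p$ method with exact derivatives satisfies, for all $k$,
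$$|h_{k+1}-h^*|_*\le C|h_k-h^*|_*^{q_p},\qquad 0\le J(h^*)-J(h_k)\le\exp(-q_p^{\,k}).$$

As in Moser's iteration [18], the proof keeps a strong norm bounded, makes a weak norm small, and interpolates between them. The Gaussian RKHS embeds in every Sobolev space, so for that kernel, under coverage, the Newton method has every order below two.

### 4.2 Sampled trajectories and global optimality

**Theorem 4.2 (Stochastic rate (B.2)).** Let Assumptions 2.1 and 2.2 hold. There is $\varepsilon_0>0$ with the following property. Let $k\ge1$, $\delta\in(0,1)$, $\iota=\log(4k/\delta)$ and $N\ge C\iota$. If $\|h_0\|\le B$ and $|h_0-h^*|_*\le\varepsilon_0$, then with probability at least $1-\delta$, Algorithm 1 satisfies
$$J(h^*)-J(h_k)\le\exp(-q_2^{\,k})+C(\iota/N)^{1/(2-\theta)}.$$

In the Matérn setting $1/(2-\theta)=2m/(2m+d)$, the minimax exponent for Sobolev regression [19]. The second term dominates after $\log_{q_2}\log N$ steps. This provides a local rate under sampling, which [1] left open.

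For the next result, let $\eta>0$ and $J_\kappa(h)=\mathbb E_h[\kappa\Psi-\eta\ell_h]$ for $\kappa\in[0,1]$.

**Corollary 4.3 (Global convergence (B.3)).** Suppose that for each $\kappa$ the policy given by the soft Bellman optimality equations equals $\pi_{h^\kappa}$ for some $\|h^\kappa\|\le B$. Suppose also that Assumption 2.2 holds at every $h^\kappa$ with the same constants. Start from $h=0$ and apply (5) to $J_\kappa$, raising $\kappa$ from $0$ to $1$ along a suitable fixed grid. After $\log_{q_2}\log(1/\varepsilon)+O(1)$ steps, the policy is $\varepsilon$-optimal for the regularized objective among all policies.

### 4.3 The rate without coverage

When Assumption 2.2 is unavailable, we damp the step by its own curvature. Let $g=\nabla J(h_k)$ and $H=-\nabla^2J(h_k)$. If $g=0$, set $h_{k+1}=h_k$. Otherwise set
$$h_{k+1}=h_k+s_\lambda,\qquad s_\lambda=(H+\lambda I)^{-1}g,\qquad\text{where }\lambda>0\text{ solves }\lambda=\Gamma\langle s_\lambda,Hs_\lambda\rangle.\tag{6}$$

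**Theorem 4.4 (Rate for every bounded kernel (B.4)).** Let Assumption 2.1 hold, let $\Gamma\ge4M^2/\mu^2$, and let $\|h_0-h^*\|\le R_0/4$. Then (6) is well defined, and for $k\ge1$,
$$J(h^*)-J(h_k)\le\frac M2\,|h_0-h^*|_*^2\left(\frac{\Gamma^2\|h_0-h^*\|^2}{k}\right)^{k}.$$

The proof combines a distance inequality of the kind used for proximal Newton methods [20] with the arithmetic–geometric mean argument used for quasi-Newton methods [21].

## 5 The optimality of the convergence rates

**Definition 5.1 (Method of order $p$).** Such a method knows the kernel, the feature map, the initial distribution and the transitions, but not the reward. It chooses $h_0,h_1,\ldots\in\mathcal H$ and receives $J(h_t),\nabla J(h_t),\dots,\nabla^pJ(h_t)$ exactly. Each $h_t$ is an arbitrary measurable function of a random seed and the earlier answers.

Such a method can compute the Fisher operator of every policy. The case $p=1$ therefore includes natural policy gradient, with any damping or momentum, as well as quasi-Newton methods.

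**Theorem 5.1 (Lower bound (C)).** Consider the Matérn setting with two actions, $\eta=0$ and $\theta=2\nu/(2\nu+d)$. Let $p\ge1$.

**(a)** For every $q>q_p$ there are $\mu,C_0>0$ such that, for every $R>0$, some family of MDPs with common dynamics and horizon $2p+2$ has the following properties.

1. Each member has coverage, and $J$ has a global maximizer $h^*\in\mathcal H$ with $\|h^*\|\le R$ that satisfies Assumptions 2.1 and 2.2.
2. For every method of order $p$ there is a member on which, almost surely, for all large $k$,
$$J(h^*)-\max_{t\le k}J(h_t)\ge\exp(-q^k).$$
For $p=1$ the right side can be replaced by $\exp(-Ck^2\log k)$.

**(b)** If coverage and Assumption 2.2 are dropped, the same holds with horizon $2p+4$, a fixed $\mu>0$, and right side $k^{-Ck}$.

Since $R$ is arbitrary, we may take $B=1$ and place $h_0=0$ inside the neighborhoods required by Theorems 4.1 and 4.4. The upper and lower bounds then apply to the same MDPs, with three consequences.

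- The largest order that can be guaranteed at every nondegenerate optimum is exactly $q_p$.
- Quadratic convergence in the RKHS norm cannot be guaranteed by any second-order method. By (4) it would give error at most $C\exp(-c2^k)$, whereas $q_2<2$.
- First-order methods can need $c\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$ calls on problems where (5) needs $\log_{q_2}\log(1/\varepsilon)+O(1)$.

The exponent has a geometric meaning. A function of bounded Sobolev norm and $L^2$ norm $\varepsilon$ can be a spike of height $\varepsilon^\theta$, and its square then has $L^2$ norm $\varepsilon^{1+\theta}$. Our MDP passes a vector of such spikes through a random quadratic map. It then concentrates the result into narrower spikes, with little loss in the exponent, and repeats. One Hessian call allows a method to cross only one of these random maps.

Chains are the standard device for oracle lower bounds [22]. The overlap estimate adapts an idea used for random matrix queries [23] to tensors. We realize a square as an expected reward by double sampling [24]. Hinder and Jiang [25] give a general technique for turning fixed-budget lower bounds into asymptotic ones; here we simply place one chain for each budget in the same MDP.

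In these MDPs the feature does not determine the state. Some restriction of this kind is necessary when $\eta=0$. If $\mathcal H$ is dense in $L^1$ of the state–action occupancy measure, then $\nabla J(h^*)=0$ forces the advantage to vanish almost everywhere, and $J$ is constant.

## 6 Conclusion and future work

Second-order policy optimization in a Matérn RKHS converges doubly exponentially, and its optimal order is $1+2\nu/(2\nu+d)$. A fixed norm constraint attains this order, while a fixed cubic penalty gives no better than a polynomial worst-case rate.

Several questions remain. In Theorem 5.1(a), $\mu$ decreases as $q$ approaches $q_p$, and we do not determine the best order for one fixed $\mu$. The lower bound concerns the unregularized objective, so we do not claim that Corollary 4.3 is optimal under its extra hypotheses. The other upper bounds are local.

## A The derivation of Lemma 3.1

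The objective is the integral of $\exp(\ell_h)(\Psi-\eta\ell_h)$ against a finite measure that does not depend on $h$. The $j$-th derivative of this expression in $\ell_h$ is $\exp(\ell_h)W_j$. Faà di Bruno's formula gives
$$\nabla^iJ(h)[f_1,\dots,f_i]=\mathbb E_h\sum_{\mathcal I}W_{|\mathcal I|}\prod_{I\in\mathcal I}\nabla^{|I|}\ell_h[(f_j)_{j\in I}],$$
where $\mathcal I$ ranges over the partitions of $\{1,\dots,i\}$. Take $f_{i-1}=v$ and $f_i=w$. The weights are bounded, since $|\Psi|\le T$ and $|\ell_h|\le T(\log|\mathcal A|+2B+1)$.

Put $X(v)=|\nabla\ell_h[v]|+(\sum_t\mathrm{Var}_tv)^{1/2}$. The score $\nabla\ell_h[v]$ is a sum of martingale differences, so its second moment is $|v|_h^2$. Hence $\mathbb E_hX(v)^2\le4|v|_h^2$.

A first derivative $\nabla\ell_h[f]$ is bounded by both $T|f|_\infty$ and $X(f)$. A higher derivative of $-\ell_h$ is a sum over $t$ of joint cumulants, and each cumulant is a fixed linear combination of products of centered moments. In these moments, bound each centered $f_j$ with $j\le i-2$ by $|f_j|_\infty$, and apply Cauchy–Schwarz to $v$ and $w$.

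Each factor in the product is then at most $C_iT$ times the product, over its arguments, of $|f_j|_\infty$, $X(v)$ or $X(w)$. Since $\mathbb E_h[X(v)X(w)]\le4|v|_h|w|_h$, the lemma follows with $|\cdot|_h$ in place of $|\cdot|_*$.

Finally, $\pi_h/\pi_{h^*}\le\exp(1/T)$. The ratio of trajectory probabilities is therefore at most $\exp(1)$, and each conditional variance under $\pi_h$ is at most $\exp(1/T)$ times the one under $\pi_{h^*}$. Thus $|v|_h\le3|v|_*$. ∎

## B The proofs of the upper bounds

Write $e=h_k-h^*$ and $e^+=h_{k+1}-h^*$.

### B.1 Proof for the order of convergence

For $p=2$ set $R_1=R_0$. Suppose $|e|_\infty\le R_1$, so that $h^*$ is feasible for the step. Let $P$ be the degree-$p$ Taylor polynomial of $J$ at $h_k$.

By (3), Lemma 3.1 and the choice of $R_1$, we have $-\nabla^2P[f,f]\ge\frac\mu4|f|_*^2$ throughout the feasible set. That set is closed, bounded and convex, so a maximizer exists. It satisfies $\nabla P(h_{k+1})[e^+]\ge0$. The curvature bound also gives
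$$\tfrac\mu4|e^+|_*^2\le\nabla P(h^*)[e^+]-\nabla P(h_{k+1})[e^+].\tag{7}$$
Since $\nabla J(h^*)=0$, Taylor's theorem for $\nabla J$ and Lemma 3.1 yield
$$|\nabla P(h^*)[e^+]|\le\frac{M_{p+1}}{p!}|e|_\infty^{p-1}|e|_*|e^+|_* .\tag{8}$$
Because $\|e\|\le2B$, Assumption 2.2 gives $|e|_\infty\le C_0(2B)^{1-\theta}|e|_*^\theta$. Together these inequalities show $|e^+|_*\le C|e|_*^{q_p}$.

Choose $\varepsilon_0$ so that $|e|_*\le\varepsilon_0$ implies both $|e|_\infty\le R_1$ and $|e^+|_*\le|e|_*/2$. The recursion then holds at every step. The numbers $x_k=C^{1/(q_p-1)}|h_k-h^*|_*$ satisfy $x_k\le x_0^{q_p^k}$. After decreasing $\varepsilon_0$, (4) gives the bound on the value. ∎

### B.2 Proof for the stochastic rate

Let $\zeta=(\iota/N)^{1/(4-2\theta)}$, and equip $\mathcal H$ with the Hilbert norm $\|f\|_\zeta^2=|f|_*^2+\zeta^2\|f\|^2$. Assumption 2.2 gives $|f|_\infty\le C_0\zeta^{\theta-1}\|f\|_\zeta$.

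By (1), a one-trajectory gradient estimate therefore has dual norm at most $C\zeta^{\theta-1}$. A one-trajectory Hessian estimate is a sum of rank-one forms, with total Hilbert–Schmidt norm at most $C\zeta^{2\theta-2}$.

We use the following inequality [26]. The average of $N$ independent centered Hilbert-space vectors of norm at most $b$ has norm above $t$ with probability at most $2\exp(-Nt^2/(2b^2))$. Apply it conditionally at each step, noting that $\sqrt{\iota/N}=\zeta^{2-\theta}$. With probability at least $1-\delta$, all $k$ gradient errors are at most $C\zeta$ and all $k$ Hessian errors are at most $C\zeta^\theta$.

On this event, consider any step with $|e|_*\le\varepsilon_0$. The maximizer of the estimated model $\hat P$ over the ball satisfies $\nabla\hat P[e^+]\ge0$, whether or not $\hat P$ is concave. Comparing $\hat P$ with $P$ in (7), and using (8), gives
$$\tfrac\mu4|e^+|_*^2\le C|e|_*^{1+\theta}|e^+|_*+C\big(\zeta+\zeta^\theta\|e^+-e\|_\zeta\big)\|e^+\|_\zeta .$$
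Both errors satisfy $\|\cdot\|_\zeta\le|\cdot|_*+2B\zeta$. So either $|e^+|_*\le\zeta$, or
$$|e^+|_*\le C\big(|e|_*^{1+\theta}+\zeta+\zeta^\theta|e|_*+\zeta^\theta|e^+|_*\big).$$
For $N\ge C\iota$, the last term can be absorbed on the left. Also $\zeta^\theta|e|_*\le\zeta^{1+\theta}+|e|_*^{1+\theta}$. In both cases,
$$|e^+|_*\le C_1\max(|e|_*^{q_2},\zeta).$$

Take $\varepsilon_0$ with $C_1\varepsilon_0^\theta\le1/2$, and take $N/\iota$ large enough that $C_1\zeta\le\varepsilon_0$. By induction, $|h_j-h^*|_*\le\max(x_j,C_1\zeta)\le\varepsilon_0$, where $x_0=\varepsilon_0$ and $x_{j+1}=C_1x_j^{q_2}$. For small enough $\varepsilon_0$, (4) completes the proof. ∎

### B.3 Proof for global convergence

The soft Bellman equations, with terminal value zero, are
$$Q_\kappa(s,a)=\kappa r(s,a)+\mathbb E[V_\kappa(s')\mid s,a],\qquad V_\kappa=\eta\log\sum_a\exp(Q_\kappa/\eta),$$
and their policy satisfies $\eta\log\pi_{h^\kappa}=Q_\kappa-V_\kappa$. Telescoping along a trajectory shows that any policy $\pi$ has regularized value
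$$J_\kappa(h^\kappa)-\eta\,\mathrm{KL}(\mathbb P_\pi\,\|\,\mathbb P_{h^\kappa}),$$
where $\mathbb P$ denotes the trajectory law. The Hessian of this divergence at $h^\kappa$ is the Fisher form. So $h^\kappa$ is globally optimal and satisfies Assumption 2.1 with $\mu=\eta$. Theorem 4.1 applies to every $J_\kappa$ with the same $\varepsilon_0$.

The value $Q_\kappa(s,a)$ is a supremum over policies of affine functions of $\kappa$ with slopes in $[-T,T]$. Hence $|h^\kappa-h^{\kappa'}|_\infty\le2T|\kappa-\kappa'|/\eta$.

Let $R_2=\varepsilon_0/\sqrt T$. If $|h-h^\kappa|_\infty\le R_2$, each step at least halves the Fisher error. By Assumption 2.2, a fixed number of steps brings the oscillation error below $R_2/2$. We may then raise $\kappa$ by $\eta R_2/(4T)$ and repeat. The uniform policy is optimal at $\kappa=0$, so we reach $\kappa=1$ in a number of steps independent of $\varepsilon$. Theorem 4.1 finishes the proof. ∎

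### B.4 Proof for the rate without coverage

Suppose $\|e\|\le R_0/4$. By (3) and Lemma 3.1, $H\succeq0$ and $|\langle g,f\rangle|\le M|e|_*|f|_*$ for all $f$.

If $Hg=0$, then $|g|_*=0$, and taking $f=g$ shows $g=0$. In that case (3) gives $|e|_*=0$ and there is nothing to prove. Otherwise $\langle s_\lambda,Hs_\lambda\rangle$ is positive, continuous and nonincreasing in $\lambda$, so (6) has a unique solution $\lambda_k$.

Take any $\lambda\ge\lambda_k$, and write $s=s_\lambda$ and $e'=e+s$. Then $\Gamma\langle s,Hs\rangle\le\lambda$, so (3) gives $\frac{M^2}{\mu}|s|_*^2\le\lambda/2$.

Suppose for now that $\|e'\|\le R_0/2$. We have $\nabla J(h_k+s)=\lambda s+\chi$, where Lemma 3.1 bounds the remainder by $|\langle\chi,f\rangle|\le M\|s\||s|_*|f|_*$. Therefore
$$\tfrac\mu2|e'|_*^2\le-\nabla J(h_k+s)[e']\le-\lambda\langle s,e'\rangle+\tfrac\mu4|e'|_*^2+\tfrac\lambda2\|s\|^2 .$$
The identity $2\langle s,e'\rangle=\|e'\|^2-\|e\|^2+\|s\|^2$ turns this into
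$$\tfrac\mu2|e'|_*^2\le\lambda\big(\|e\|^2-\|e'\|^2\big).\tag{9}$$
Thus $\|e'\|\le R_0/2$ implies $\|e'\|\le\|e\|\le R_0/4$. Since $s_\lambda$ is continuous and tends to zero as $\lambda\to\infty$, it follows that (9) holds for all $\lambda\ge\lambda_k$. In particular, $\|e^+\|\le R_0/4$.

Next, $\langle s,Hs\rangle\le\langle g,s\rangle\le M|e|_*|s|_*$, so (3) gives $\lambda_k\le2\Gamma M^2|e|_*^2/\mu$. Substituting into (9),
$$|e^+|_*^2\le\Gamma^2\big(\|e\|^2-\|e^+\|^2\big)|e|_*^2 .$$
Over $k$ steps, the differences in parentheses are nonnegative and sum to at most $\|h_0-h^*\|^2$. Their product is therefore at most $(\|h_0-h^*\|^2/k)^k$. Now apply (4). ∎

## C Proof for the lower bound

Let $\mathcal A=\{-1,1\}$ and $\bar h=(h(\cdot,1)-h(\cdot,-1))/2$. The mean action at feature $x$ is $y_h(x)=\tanh\bar h(x)$.

We build one *chain* for each integer $k\ge k_0$. Chain $k$ will defeat the first $k$ oracle calls. The two parts of the theorem use the same construction, with these parameters.

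| | degree $n$ | gain $A$ | side ratio $\vartheta$ | width $D$ |
|---|---|---|---|---|
| (a) | $p$ | a constant $\ge2$, chosen below | $(2A)^{-2/d}$ | $k^{3k}$ |
| (b) | $p+1$ | $2$ | $1$ | $k^5$ |

Put $\Lambda=D^{n+3}$. Constants in this appendix may depend on $A$, but not on $k$ or $k_0$. We choose $k_0$ last, large enough for all the estimates. Norms on $\mathbb R^D$ are Euclidean.

### C.1 The geometry of a chain

Layer $l\ge1$ of a chain consists of $D$ cubes. Each cube has side $\delta_l$ and probability mass $w_l$, and the layer has an amplitude cap $\bar\alpha_l$:
$$\delta_l=\vartheta^{l-1}/\Lambda,\qquad w_l=\Lambda^{-d}(2A)^{-2(l-1)},\qquad\bar\alpha_l=\delta_l^\nu/\Lambda .$$
Starting from $\alpha_1=\bar\alpha_1$, define amplitudes and layer types as follows.

- If $A\alpha_l\le\bar\alpha_{l+1}$, layer $l+1$ is an *amplifier* and $\alpha_{l+1}=A\alpha_l$.
- Otherwise it is a *mixer* and $\alpha_{l+1}=\alpha_l^n/\Lambda$.

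The chain ends at its $(k+1)$-st mixer, which we call layer $L$.

Since $\Lambda\ge\vartheta^{-\nu}$, we always have $\alpha_l\le\bar\alpha_l$. The ratio $\alpha_l/\bar\alpha_l$ at least doubles at each amplifier. Hence $L$ is finite and
$$\sum_{l\le L}\alpha_l/\bar\alpha_l\le2(k+2).\tag{10}$$

For $j\le k+1$, let $l_j$ be the layer just before the $j$-th mixer, so that $l_1=1$. Also set $l_0=0$ and $l_{k+2}=L$. For $1\le j\le k+1$ we have $\bar\alpha_{l_j+1}/A<\alpha_{l_j}\le\bar\alpha_{l_j}$. With $\omega=\nu\log(1/\vartheta)$, this gives
$$\log(1/\alpha_{l_j})=\omega l_j+O(\log D).$$
For $1\le j\le k$, take logarithms in $\alpha_{l_{j+1}}=A^{l_{j+1}-l_j-1}\alpha_{l_j}^n/\Lambda$ to obtain
$$l_{j+1}=Q\,l_j+O(\log D),\qquad Q=1+\frac{(n-1)\omega}{\omega+\log A}.$$
It follows that
$$L\le CkQ^k\log D,\qquad\log\frac1{w_L\alpha_L^2}\le CkQ^k\log D.\tag{11}$$

In case (a), $\omega=\frac{2\nu}d\log(2A)$, so $Q\to q_p$ as $A\to\infty$. Fix $A$ with $Q<q$. In case (b), and in case (a) with $p=1$, we have $Q=1$.

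For each chain, the sum of the sides of all its cubes is at most $1/D$. In (a) this follows from a geometric series, and in (b) from $L\le D$. The total mass of the chain is also at most $1/D$. Since $\sum_{k\ge k_0}1/D\le1/2$, all cubes of all chains fit disjointly in one row inside $[0,1]^d$.

Let $\rho$ spread the mass of each cube uniformly over that cube, and the remaining mass uniformly over the rest of $[0,1]^d$. In case (a), $w_l=\delta_l^d$, so $\rho$ is Lebesgue measure.

### C.2 The hidden contraction

Independently for each chain, draw tensors $G_1,\dots,G_{k+1}\in(\mathbb R^D)^{\otimes(n+1)}$ with independent $N(0,1/D)$ entries. View each as a linear map from $(\mathbb R^D)^{\otimes n}$ to $\mathbb R^D$. Define unit vectors by
$$u_1=(1,0,\dots,0),\qquad u_{j+1}=G_j[u_j^{\otimes n}]\big/\|G_j[u_j^{\otimes n}]\| .$$

Let $\|G\|_{\rm op}$ be the supremum of $\langle v_0,G[v_1\otimes\dots\otimes v_n]\rangle$ over unit vectors. Call the chain *regular* if, for every $j$,
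$$\|G_j\|_{\rm op}\le C_n\qquad\text{and}\qquad\tfrac12\le\|G_j[u_j^{\otimes n}]\|\le2 .$$
For a suitable $C_n$, this fails with probability at most $Ck\exp(-cD)$. For the first condition, $\|G_j\|_{\rm op}$ is at most twice its maximum over a $\frac1{2n+2}$-net of the sphere. Such a net needs at most $(4n+5)^D$ points, and a union bound applies. For the second, $u_j$ is independent of $G_j$, so $G_j[u_j^{\otimes n}]\sim N(0,I/D)$.

For a regular chain, set $\gamma_1=1$ and let $\sigma_j$ be the least element of $\Sigma=\{2^{-1},2^0,\dots,2^n\}$ such that
$$\gamma_{j+1}:=\sigma_j\gamma_j^n\|G_j[u_j^{\otimes n}]\|\in[\tfrac12,1].$$
Attach a map $\Phi_l:\mathbb R^D\to\mathbb R^D$ to each layer:
$$
\Phi_l(z)=\begin{cases}\alpha_1u_1&\text{if }l=1,\\ Az&\text{at an amplifier},\\ \sigma_j\Lambda^{-1}G_j[z^{\otimes n}]&\text{at the }j\text{-th mixer}.\end{cases}\tag{12}
$$
For an irregular chain, set all $\Phi_l=0$.

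Fix $b\in C_c^\infty((0,1)^d)$ with $\int b^2=1$. Let $b_{li}$ be its translate and dilate to cube $i$ of layer $l$, with unchanged height. These functions are orthogonal in $L^2(\rho)$, with squared norms $w_l$. For measurable $y$ with $|y|\le1$, define
$$\xi_l(y)_i=\frac1{w_l}\int b_{li}\,y\,d\rho\in[-1,1],\qquad\mathcal F(y)=\sum_{\text{chains}}\sum_{l,i}\Phi_l(\xi_{l-1}(y))_i\,b_{li},$$
with $\xi_0=0$.

Each $\Phi_l$ is $A$-Lipschitz on $[-1,1]^D$. For a mixer, the constant is at most $CD^{(n-1)/2}/\Lambda\le1$. Since $A^2w_l=w_{l-1}/4$, Bessel's inequality gives
$$\|\mathcal F(y)-\mathcal F(y')\|_{L^2(\rho)}\le\tfrac12\|y-y'\|_{L^2(\rho)} .\tag{13}$$

Define $z_0=0$, $z_l=\Phi_l(z_{l-1})$, and $y^*=\sum_{\text{chains}}\sum_{l,i}z_{l,i}b_{li}$. In a regular chain, $z_l=\alpha_l\gamma_ju_j$ for $l_{j-1}<l\le l_j$. Using $\|b_{li}\|_{H^m}\le C\delta_l^{-\nu}$ and (10),
$$\|y^*\|_{H^m}\le C\sum_{k\ge k_0}k\sqrt D/\Lambda,$$
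which tends to zero as $k_0\to\infty$.

The space $H^m$ embeds in $L^\infty$ and is a Banach algebra, so the power series of $\operatorname{artanh}y^*$ converges in it. For large $k_0$ we thus have $|y^*|\le1/2$, and $h^*(x,a)=a\operatorname{artanh}y^*(x)$ satisfies $\|h^*\|\le R$. By construction, $y_{h^*}=y^*=\mathcal F(y^*)$.

### C.3 The MDP

Draw $x\sim\rho$. Given $x$, draw $x_1,\dots,x_n,x_1',\dots,x_n'$ independently as follows.

- If $x$ is in cube $i$ of an amplifier $l$, they are uniform on cube $i$ of layer $l-1$.
- If $x$ is in a mixer $l$, they are uniform on all of layer $l-1$.
- Otherwise they equal $x$.

The episode presents the features $x,x_1,\dots,x_n,x,x_1',\dots,x_n'$ in turn, and the policy chooses actions $a_0,\dots,a_n,a_0',\dots,a_n'$. The state consists of the drawn points and the past actions. Thus $T=2n+2$, and the dynamics do not depend on the tensors.

In cube $i$ of layer $l\ge2$ of a regular chain, put
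$$
\hat F=\begin{cases}A\,a_1\,b_{l-1,i}(x_1)\,b_{li}(x)&\text{at an amplifier},\\ \sigma_j\Lambda^{-1}G_j[\hat\xi_1\otimes\dots\otimes\hat\xi_n]_i\,b_{li}(x)&\text{at the }j\text{-th mixer},\end{cases}
$$
where $\hat\xi_t=D\,a_t\,(b_{l-1,i'}(x_t))_{i'\le D}$. At a mixer, given $x$, these vectors are independent with mean $\xi_{l-1}(y_h)$ and norm at most $D\|b\|_\infty$. For all other $x$, the value $\mathcal F(y)(x)$ does not depend on $y$, and we let $\hat F$ equal it.

In every case $\mathbb E_h[\hat F\mid x]=\mathcal F(y_h)(x)$. At a mixer, $|\hat F|\le CD^n/\Lambda\le1$. Hence $Z=a_0-\hat F$ always satisfies $|Z|\le C_A:=2+A\|b\|_\infty^2$.

Form $Z'$ in the same way from the primed variables. Give the reward $-ZZ'/C_A^2$ at the last step, and zero earlier. Given $x$, the variables $Z$ and $Z'$ are independent with the same mean. Therefore
$$J(h)=-\frac{\|y_h-\mathcal F(y_h)\|^2_{L^2(\rho)}}{C_A^2}\le-\frac{\|y_h-y^*\|^2_{L^2(\rho)}}{4C_A^2},\tag{14}$$
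where the inequality follows from (13). In particular, $h^*$ is a global maximizer and $J(h^*)=0$.

The feature law is $\rho$ at the first step and at most $2\rho$ at every step. Under $\pi_{h^*}$, the variance of $f(x,\cdot)$ is $(1-y^*(x)^2)\bar f(x)^2$. Hence
$$\tfrac34\|\bar f\|_{L^2(\rho)}^2\le|f|_*^2\le2T\|\bar f\|_{L^2(\rho)}^2 .$$
Substitute $y_{h^*+tf}=y^*+t(1-(y^*)^2)\bar f+O(t^2)$ in (14). This proves Assumption 2.1 with $\mu=1/(8TC_A^2)$. In case (a) the MDP has coverage, and Assumption 2.2 holds with $C_0$ depending only on the kernel.

### C.4 What the oracle reveals

Fix $k$, the seed of the method, and all chains other than chain $k$.

The factors $\sigma_j$ depend on the tensors. To remove this dependence, fix an arbitrary $\sigma\in\Sigma^{k+1}$ and use the maps (12) whether or not chain $k$ is regular. Run the method on the function defined by the equality in (14), extending the method arbitrarily to any answers on which it is undefined. When the chain is regular, the true run is one of these $|\Sigma|^{k+1}$ runs.

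For such a run, define
$$U_j=\operatorname{span}\{\xi_{l_j}(y_{h_t}):0\le t\le j-2\},\qquad o_j=\|P_{U_j}u_j\|,$$
where $P_U$ is the orthogonal projection onto $U$. Note that $o_1=0$.

**Lemma C.1 (Overlap growth).** For each $j\le k+1$ there is an event of probability at most $(4k+2)\exp(-\sqrt D/2)$ outside which regularity of the chain implies
$$o_{j+1}\le C_1\sqrt k\,\big(o_j^{\,n-p+1}+D^{-1/4}\big).$$

**Proof.** Condition on every tensor except $G_j$. This fixes $u_j$.

For a subspace $U\subset\mathbb R^D$, let $\mathcal P(U)$ be the span of the tensors $v_1\otimes\dots\otimes v_n$ having at least $n-p+1$ factors in $U$. We maintain subspaces $U,V\subset\mathbb R^D$, initially zero, and reveal the projection of $G_j$ onto
$$\mathcal L=V\otimes(\mathbb R^D)^{\otimes n}+\mathbb R^D\otimes\mathcal P(U).$$
The orthogonal complement of $\mathcal L$ is $V^\perp\otimes\mathcal P(U)^\perp$.

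By orthogonality of the $b_{li}$, the tensor $G_j$ enters $J$ only through the term $-C_A^{-2}w_{l_j+1}\|E(h)\|^2$, where
$$E(h)=\xi_{l_j+1}(y_h)-\Phi_{l_j+1}(\xi_{l_j}(y_h)).$$
For $t=0,\dots,j-1$, perform the following operations. When $t=j-1$, stop after the first one.

1. Add $\xi_{l_{j+1}}(y_{h_t})$ to $V$.
2. Add $\xi_{l_j}(y_{h_t})$ to $U$.
3. Add $E(h_t)$ to $V$.

A derivative of order at most $p-1$ of $z\mapsto G_j[z^{\otimes n}]$ leaves at least $n-p+1$ factors equal to $z$. After operation 2, the revealed data therefore determine $E$ and its first $p-1$ derivatives at $h_t$. The $p$-th derivative of $E$ enters the oracle answer only through $\langle E(h_t),\nabla^pE(h_t)\rangle$, which is determined after operation 3. So the revealed data determine the whole answer, and hence $h_{t+1}$.

Thus every revealed quantity is a linear functional of $G_j$, chosen as a function of those revealed before it. Orthogonal components of an isotropic Gaussian are independent. By induction, at each stage the projection of $G_j$ onto $\mathcal L^\perp$ is conditionally centered Gaussian with covariance $I/D$.

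Suppose $V$ is about to be enlarged by a unit vector $v\perp V$. Let $\Pi$ be the projection onto the current $\mathcal P(U)$. Then
$$\langle v,G_j[u_j^{\otimes n}]\rangle=\langle v,G_j[\Pi u_j^{\otimes n}]\rangle+\langle G_j,\,v\otimes(I-\Pi)u_j^{\otimes n}\rangle .$$
The second term is conditionally centered Gaussian with variance at most $1/D$. Its absolute value exceeds $D^{-1/4}$ with probability at most $2\exp(-\sqrt D/2)$.

For the first term, expand $(P_Uu_j+P_{U^\perp}u_j)^{\otimes n}$. The projection $\Pi$ keeps exactly the products with at least $n-p+1$ factors $P_Uu_j$. Since $U\subset U_j$ throughout, the first term has absolute value at most $2^n\|G_j\|_{\rm op}\,o_j^{\,n-p+1}$.

The final space $V$ contains $U_{j+1}$ and has dimension at most $2k+1$. Sum the squared bounds over its orthonormal basis, and divide by $\|G_j[u_j^{\otimes n}]\|^2\ge1/4$. This proves the lemma. ∎

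### C.5 Proof for Theorem 5.1

Take a union bound over $j$ and $\sigma$. Except with probability
$$Ck\exp(-cD)+(n+2)^{k+1}(k+1)(4k+2)\exp(-\sqrt D/2),\tag{15}$$
chain $k$ is regular and the recursion of Lemma C.1 holds for every $j$ in the true run. We may assume $C_1\ge1$.

- In case (a), the exponent $n-p+1$ is one. Induction gives $o_j\le(2C_1\sqrt k)^jk^{-3k/4}$.
- In case (b), the exponent is two and $D^{-1/4}=k^{-5/4}$. For large $k$, induction gives $o_j\le2C_1k^{-3/4}$.

In both cases $o_{k+2}\le1/2$ for large $k$.

For every $t\le k$, the vector $\xi_L(y_{h_t})$ lies in $U_{k+2}$. The target $\xi_L(y^*)=\alpha_L\gamma_{k+2}u_{k+2}$ is at distance at least $\alpha_L/4$ from that space. Bessel's inequality, (14) and (11) now give
$$J(h^*)-J(h_t)\ge\frac{w_L\alpha_L^2}{64C_A^2}\ge\exp(-CkQ^k\log D).$$
In case (a), this is at least $\exp(-q^k)$ for large $k$, because $Q<q$. For $p=1$ it is at least $\exp(-Ck^2\log k)$. In case (b), it is at least $k^{-Ck}$.

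The probabilities (15) are summable in $k$. By the Borel–Cantelli lemma, the bound holds for all large $k$, for almost every choice of tensors and seed. By Fubini's theorem, some fixed choice of tensors works for almost every seed. ∎

## D Proof for Proposition 2.1

Choose $b$ as in C.2, with vanishing moments up to order $\lceil m\rceil$, and put $b_\delta=b(\cdot/\delta)$ for $\delta\le1$. Taking Fourier transforms gives $\|b_\delta\|_{H^{-m}(\mathbb R^d)}\le C\delta^{m+d/2}$.

Let $y^*=c_1\delta^\nu b_\delta$. For a small constant $c_1$, we have $|y^*|\le1/2$, and the corresponding $h^*$ has norm at most $R$.

Present one uniform feature $x$ twice, and give the final reward $-\frac14(a_0-y^*(x))(a_1-y^*(x))$. Then
$$J(h)=-\tfrac14\|y_h-y^*\|_{L^2}^2,\qquad\|y^*\|_{L^2}^2=c_1^2\delta^{2m}.$$
As in C.3, both assumptions hold with constants independent of $\delta$.

When $\beta$ is at least the Lipschitz constant of the Hessian, each step (2) increases $J$ by at least $\frac\beta{12}\|\Delta h_t\|^3$ [4, Lemma 4]. By Hölder's inequality,
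$$\|h_k\|^3\le k^2\sum_{t<k}\|\Delta h_t\|^3\le3c_1^2k^2\delta^{2m}/\beta .$$

Take $\delta^{2m}=c_2/k^2$. For small $c_2$, the Banach algebra property gives $\|y_{h_k}\|_{H^m}\le Cc_2^{1/3}$. Hence
$$\langle y_{h_k},y^*\rangle_{L^2}\le Cc_2^{1/3}c_1\delta^{2m}\le\tfrac14\|y^*\|_{L^2}^2 .$$
It follows that $J(h^*)-J(h_k)\ge\frac18\|y^*\|_{L^2}^2=c/k^2$. ∎
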